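\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\var}{{\rm Var}}
\newcommand{\tr}{{\rm tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\title{Unbiased least squares regression: a short proof via stationary coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Kahal\'e's theorem that averaged
stochastic gradient descent for least squares regression can be made unbiased,
with an expected number of time-steps of order \(k\) and an \(O(1/k)\) expected
excess risk that depends poly-logarithmically on the smallest eigenvalue of the
Hessian. The estimator and the assumptions are unchanged. We compare all levels
of the estimator with one stationary random vector, and bound their total error
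by a single telescoping sum. The resulting bound implies the original one,
constants included, and saves one power of the logarithm. An example shows that
the new power is optimal for this estimator.
\end{abstract}

\section{Introduction}
Averaging independent runs of a Monte Carlo algorithm reduces its variance but
not its bias. The bias can often be removed by drawing at random one level of the
multilevel method of \citet{giles}. This idea was developed by \citet{mcleish}
and \citet{rhee}, and applied to Markov chains by \citet{glynn} and
\citet{kahale22}.

\citet{kahale24} applies it to on-line least squares regression. Let
\((x_t,y_t)\), \(t\in\mathbb Z\), be independent copies of a square-integrable
pair \((x,y)\in\mathbb R^d\times\mathbb R\), and suppose that \(H:=E(xx^T)\) has
smallest eigenvalue \(\lambda_{\min}>0\). The loss
\(L(\theta):=\frac12E((y-x^T\theta)^2)\) is minimized at
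\(\theta^*:=H^{-1}E(yx)\). Given a deterministic \(\theta_0\in\mathbb R^d\) and a
step-size \(\gamma\), stochastic gradient descent (SGD) generates the iterates
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\gamma(x_t^T\theta_t-y_t)x_t .
\end{equation}
Their time-average, after an integer burn-in period \(s(k)\in[0,k-1]\), is
\[
\bar\theta_k:=\frac1{k-s(k)}\sum_{t=s(k)}^{k-1}\theta_t .
\]
\citet{bach} prove that averaged SGD has an \(O(1/k)\) expected excess risk,
uniformly in \(\lambda_{\min}\). The main result of
\citet[Theorem 3.2]{kahale24} is that adding a random correction to
\(\bar\theta_k\) gives an unbiased estimator \(\hat f_k\) of \(\theta^*\) that
takes \(O(k)\) expected time and satisfies the same risk bound, up to a
poly-logarithmic factor.\footnote{Statement numbers and comparisons refer to the
arXiv version of that paper. We have not seen the online appendix of its journal
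version.}

\subsection{Contributions}
We prove this theorem with four short lemmas and no outside results beyond
elementary probability. The original proof, which is the only earlier one that we
know of, uses fifteen lemmas and two quoted results. It bounds each difference of
consecutive levels twice. The first bound is polynomial, and needs auxiliary
chains, a matrix bound on their covariances and a trace monotonicity argument.
The second is exponential. The sum over the levels is then split at a threshold,
and each bound is used on one side.

Our proof is shorter because it does not estimate the levels one at a time. Let
\(g_t\) be the mean squared distance, in the \(H\)-norm and at time \(0\),
between SGD started at time \(-t\) and SGD started in the infinite past. The two
runs share their last \(t\) samples, so their difference follows the noiseless
recursion. A telescoping sum then gives
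\[
\sum_{t=0}^\infty e^{\xi t/2}g_t\le4c,
\]
where \(c\) and \(\xi\) are the constants of the original theorem. The levels use
disjoint blocks of starting times, so this one inequality controls all of them
together. No covariance bound in the matrix order, trace monotonicity or
threshold is needed.

The argument also gives a better bound, since \(c\) is counted once rather than
once per level. If \(\delta>1\) is the parameter of the level distribution, the
power of the logarithm drops from \(\delta+1\) to \(\delta\), and no burn-in is
required. The same proof covers the average-start estimator of
\citet[Theorem 3.3]{kahale24}.

\subsection{Other related work}
Our ingredients are known; what we add is their combination into the inequality
above, and its use to sum over the levels. Starting a chain in the infinite past
is the classical backward iteration, surveyed by \citet{diaconis} and used for
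linear stochastic approximation by \citet{durmus}. \citet{dieuleveut} and
\citet{li} prove geometric convergence of constant step-size SGD to stationarity.
Measuring the levels of a randomized estimator against their limit goes back at
least to \citet{rhee}. Our Lemma~\ref{le:matrix} is a weighted form of the first
half of \citet[Lemma A.2]{kahale24}, where the reversal of a matrix product is
also used. Exponential weights are standard in the analysis of strongly convex
SGD; see, e.g., \citet{stich}. The calculation that proves Lemma~\ref{le:average}
follows \citet{jain} and \citet[Lemma B.3]{kahale24}. The running time count and
the final variance decomposition are those of \citet{kahale24}. Simplified
analyses of \(\bar\theta_k\) itself are given by \citet{jain}, who use the same
orthogonal expansion of the noise as we do, and by \citet{meterez}.

Section~\ref{se:notation} states the assumptions and two lemmas on SGD.
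Section~\ref{se:unbiased} recalls the estimator, states the theorem and shows
that its bound is sharp. Section~\ref{se:conc} concludes. The appendix contains
complete proofs of the lemmas and of the theorem.

\section{Notation and Background}\label{se:notation}
We write \(\|u\|\) for the Euclidean norm, \(\|u\|_H^2:=u^THu\),
\(\preccurlyeq\) for the positive semi-definite order, and \(\sim\) for equality
in distribution. For a square-integrable random vector \(U\), let
\(\var_H(U):=E(\|U-E(U)\|_H^2)\). Expanding the square in \(L\) gives
\(L(\theta)-L(\theta^*)=\frac12\|\theta-\theta^*\|_H^2\). Hence
\begin{equation}\label{eq:risk}
E(L(U))-L(\theta^*)=\tfrac12\var_H(U)\quad\text{whenever }E(U)=\theta^* .
\end{equation}

\subsection{Main Assumption}
As in \citet{kahale24}, we suppose throughout that the following condition of
\citet{bach} holds, and that \(0<\gamma<2/R^2\).
\begin{description}
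\item[Assumption 1.] For some \(\sigma>0\) and \(R>0\),
\[
E((y-x^T\theta^*)^2xx^T)\preccurlyeq\sigma^2H
\quad\text{and}\quad
E(\|x\|^2xx^T)\preccurlyeq R^2H .
\]
\end{description}
Set
\[
a:=\gamma(2-\gamma R^2),\qquad \xi:=a\lambda_{\min},\qquad
c:=\frac{\gamma^2\sigma^2d}{a^2}+\frac{\|\theta_0-\theta^*\|^2}{a}.
\]
For \(t\in\mathbb Z\), let \(P_t:=I-\gamma x_tx_t^T\) and
\(v_t:=\gamma(y_t-x_t^T\theta^*)x_t\). Then \eqref{eq:sgd} reads
\begin{equation}\label{eq:affine}
\theta_{t+1}-\theta^*=P_t(\theta_t-\theta^*)+v_t .
\end{equation}
Since \(P_t^2=I-2\gamma x_tx_t^T+\gamma^2\|x_t\|^2x_tx_t^T\), Assumption 1 and
the definition of \(\theta^*\) give
\begin{equation}\label{eq:moments}
E(P_t)=I-\gamma H,\quad E(P_t^2)\preccurlyeq I-aH,\quad
E(v_t)=0,\quad E(v_tv_t^T)\preccurlyeq\gamma^2\sigma^2H .
\end{equation}
In particular, \(P_t\) and \(v_t\) are square-integrable and, by independence, so
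are the iterates. Also, \(\xi\le1\) because \(E(P_t^2)\) is positive
semi-definite.

\subsection{Stationary coupling}
For \(t\ge0\), let \(\theta_{-t:0}\) be the state at time \(0\) of the recursion
\eqref{eq:sgd} started from \(\theta_0\) at time \(-t\). It is a function of
\((x_i,y_i)\), \(-t\le i<0\), and \(\theta_{-t:0}\sim\theta_t\).
Lemma~\ref{le:coupling} is our main estimate. The vector \(W\) serves only in the
analysis and is never simulated.

\begin{lemma}\label{le:coupling}
There is a square-integrable function \(W\) of \(((x_i,y_i),i<0)\) such that
\(E(W)=\theta^*\) and the numbers \(g_t:=E(\|\theta_{-t:0}-W\|_H^2)\) satisfy
\begin{equation}\label{eq:key}
\sum_{t=0}^\infty e^{\xi t/2}g_t\le4c .
\end{equation}
Moreover, \(E(\|\theta_t-\theta^*\|^2)\le4ac\) for \(t\ge0\).
\end{lemma}

\subsection{Time-average estimators}
The last assertion of Lemma~\ref{le:coupling} leads to the only bound on
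\(\bar\theta_k\) that we need.

\begin{lemma}\label{le:average}
For \(k\ge1\), we have \(E(\|\bar\theta_k-\theta^*\|_H^2)\le32c/(k-s(k))\).
\end{lemma}

\section{Unbiased time-average estimators}\label{se:unbiased}
\subsection{Unbiased estimator construction}
We recall the construction of \citet{kahale24}. Fix \(k\ge2\), \(\delta>1\) and
\(q\in(0,1]\). Consider the disjoint blocks of integers
\[
J_0:=\{s(k),\dots,k-1\},\qquad
J_l:=\{k(2^l-1),\dots,k(2^{l+1}-1)-1\}\quad(l\ge1).
\]
Level \(l\) is \(f_{k,l}:=\theta_{-\tau(k,l):0}\), where \(\tau(k,l)\) is uniform
on \(J_l\). Let \(N\) take the value \(l\ge0\) with probability
\(p_l:=2^{-l}(l+1)^{-\delta}-2^{-l-1}(l+2)^{-\delta}\), so that
\begin{equation}\label{eq:pl}
2^{-l-1}(l+1)^{-\delta}\le p_l\le2^{-l}(l+1)^{-\delta}.
\end{equation}
The samples, the \(\tau(k,l)\)'s and \(N\) are independent. Define
\[
Z_k:=\frac{f_{k,N+1}-f_{k,N}}{p_N}
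\qquad\text{and}\qquad
\Lambda:=1+\log_2\left(1+\frac{\delta}{k\xi}\right).
\]
Lemma~\ref{le:Z} shows that \(Z_k\) cancels the bias of \(\bar\theta_k\), and
bounds its second moment.

\begin{lemma}\label{le:Z}
We have \(E(\|Z_k\|_H^2)\le24c\Lambda^\delta/(k-s(k))\) and
\(E(Z_k)=\theta^*-E(\bar\theta_k)\).
\end{lemma}

The estimator is \(\hat f_k:=\bar\theta_k+q^{-1}QZ_k'\), where \(Z_k'\sim Z_k\),
\(Q\) is Bernoulli with mean \(q\), and \(\bar\theta_k\), \(Q\) and \(Z_k'\) are
independent. As in \citet{kahale24}, running time means the number of copies of
\((x,y)\) drawn, and \(T_k\) and \(\hat T_k\) denote the expected running times
of \(Z_k\) and \(\hat f_k\).

\begin{theorem}\label{th:main}
Suppose that \(H\) is positive-definite, Assumption 1 holds and
\(0<\gamma<2/R^2\). Let \(k\ge2\), \(\delta>1\), \(q\in(0,1]\) and
\(0\le s(k)\le k-1\). Then \(T_k\le4\delta k/(\delta-1)\),
\(\hat T_k\le k+qT_k\), \(E(\hat f_k)=\theta^*\), and
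\begin{equation}\label{eq:new}
E(L(\hat f_k))-L(\theta^*)\le\frac{c}{k-s(k)}
\left(16+\frac{12\Lambda^\delta}{q}\right).
\end{equation}
In particular, if \(0<\alpha\le1/2\) and \(s(k)\) equals \(\alpha k\), rounded up
or down, then
\begin{equation}\label{eq:old}
E(L(\hat f_k))-L(\theta^*)\le\frac1{2qk}\left(\frac{27c}{\alpha}
+6c\left(4\ln\left(\frac{4\delta+8}{\alpha\xi}\right)\right)^{\delta+1}\right).
\end{equation}
\end{theorem}

With \eqref{eq:old} as the risk bound, this is Theorem 3.2 of \citet{kahale24}.
The logarithmic factor in \eqref{eq:new} decreases with \(k\), and
\(\Lambda\le2\) once \(k\ge\delta/\xi\).

\subsection{Unbiased estimator with average start}\label{sub:avg}
The average-start estimator is obtained by replacing \(f_{k,l}\) with
\(|J_l|^{-1}\sum_{t\in J_l}\theta_{-t:0}\) in the definition of \(Z_k\). We prove
Lemma~\ref{le:Z} and Theorem~\ref{th:main} for both choices of levels at once,
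which also establishes Theorem 3.3 of \citet{kahale24}.

\subsection{Example}
The following example, which plays no part in the proofs, shows that the exponent
\(\delta\) in \eqref{eq:new} cannot be lowered for the random-start estimator.
Fix \(k\), \(\delta\), \(q\) and \(s(k)\le k/2\). For \(l\ge1\), let \(m=k2^l\),
and take \(d=1\), \(x=m^{-1/2}\), \(y=0\) and \(\theta_0=\gamma=R=\sigma=1\).
Then Assumption 1 holds, \(\theta^*=0\), \(H=\xi=1/m\), \(c=2\) and
\(\theta_{-t:0}=(1-1/m)^t\).

We always have \(\tau(k,l)\le2m\). With probability \(1/2\), the integer
\(\tau(k,l+1)\) lies in the upper half of \(J_{l+1}\), and so exceeds
\(\tau(k,l)+m\). As \(1/4\le(1-1/m)^m\le1/2\), we then have
\(f_{k,l}-f_{k,l+1}\ge2^{-5}\). Thus, by \eqref{eq:pl},
\[
E(\|Z_k\|_H^2)\ge\frac{2^{-11}}{mp_l}\ge\frac{2^{-11}(l+1)^\delta}{k}.
\]
Here \(\bar\theta_k=-E(Z_k)\) is deterministic and lies in \([0,1]\). By
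\eqref{eq:risk},
\[
E(L(\hat f_k))-L(\theta^*)
=\frac{E(\|Z_k\|_H^2)}{2q}-\frac{\|E(Z_k)\|_H^2}{2}
\ge\frac{2^{-12}(l+1)^\delta}{qk}-\frac1{2m}.
\]
Since \(\Lambda=1+\log_2(1+\delta2^l)\), the ratio \(\Lambda/(l+1)\) tends to
\(1\) as \(l\to\infty\). Hence \eqref{eq:new} is attained, up to an absolute
constant factor, for all large \(l\).

\section{Conclusion}\label{se:conc}
The unbiasedness and the risk bound of \(\hat f_k\) follow from one weighted
telescoping inequality, once the levels are compared with their stationary limit.
This yields the theorem of \citet{kahale24} on the whole range
\(0<\gamma<2/R^2\), with the exact power of the logarithm. Our example concerns
this estimator only, and does not show that every unbiased estimator must lose a
logarithmic factor.

\begin{thebibliography}{99}
\bibitem[Bach and Moulines(2013)]{bach}
Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic
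approximation with convergence rate \(O(1/n)\), \emph{Advances in Neural
Information Processing Systems} 26: 773--781.

\bibitem[Diaconis and Freedman(1999)]{diaconis}
Diaconis, P. and Freedman, D. (1999). Iterated random functions, \emph{SIAM
Review} 41(1): 45--76.

\bibitem[Dieuleveut et al.(2020)]{dieuleveut}
Dieuleveut, A., Durmus, A. and Bach, F. (2020). Bridging the gap between constant
step size stochastic gradient descent and Markov chains, \emph{Annals of
Statistics} 48(3): 1348--1382.

\bibitem[Durmus et al.(2021)]{durmus}
Durmus, A., Moulines, E., Naumov, A., Samsonov, S., Scaman, K. and Wai, H.-T.
(2021). Tight high probability bounds for linear stochastic approximation with
fixed stepsize, arXiv:2106.01257.

\bibitem[Giles(2008)]{giles}
Giles, M. B. (2008). Multilevel Monte Carlo path simulation, \emph{Operations
Research} 56(3): 607--617.

\bibitem[Glynn and Rhee(2014)]{glynn}
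Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain
equilibrium expectations, \emph{Journal of Applied Probability} 51A: 377--389.

\bibitem[Jain et al.(2017)]{jain}
Jain, P., Kakade, S. M., Kidambi, R., Netrapalli, P., Pillutla, V. K. and
Sidford, A. (2017). A Markov chain theory approach to characterizing the minimax
optimality of stochastic gradient descent (for least squares), arXiv:1710.09430.

\bibitem[Kahal\'e(2022)]{kahale22}
Kahal\'e, N. (2022). Unbiased time-average estimators for Markov chains,
arXiv:2209.09581.

\bibitem[Kahal\'e(2024)]{kahale24}
Kahal\'e, N. (2024). Unbiased least squares regression via averaged stochastic
gradient descent, arXiv:2406.18623. Journal version: \emph{Mathematics of
Operations Research} 51(3): 2619--2642.

\bibitem[Li et al.(2026)]{li}
Li, J., Lou, Z., Richter, S. and Wu, W. B. (2026). Stochastic gradient descent: a
nonlinear time series perspective, arXiv:2610.20894.

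\bibitem[McLeish(2011)]{mcleish}
McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator,
\emph{Monte Carlo Methods and Applications} 17(4): 301--315.

\bibitem[Meterez et al.(2025)]{meterez}
Meterez, A., Morwani, D., Oncescu, C.-A., Wu, J., Pehlevan, C. and Kakade, S.
(2025). A simplified analysis of SGD for linear regression with weight averaging,
arXiv:2506.15535.

\bibitem[Rhee and Glynn(2015)]{rhee}
Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root
convergence for SDE models, \emph{Operations Research} 63(5): 1026--1043.

\bibitem[Stich(2019)]{stich}
Stich, S. U. (2019). Unified optimal analysis of the (stochastic) gradient
method, arXiv:1907.04232.
\end{thebibliography}

\appendix
\section{Preliminary matrix inequality}
Let \(M_t:=P_{-1}P_{-2}\cdots P_{-t}\), with \(M_0:=I\). The factors are
symmetric, independent and identically distributed, so \(M_t\sim M_t^T\). We may
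therefore set
\[
B_t:=E(M_tHM_t^T)=E(M_t^THM_t),\qquad C_t:=E(M_tM_t^T)=E(M_t^TM_t).
\]

\begin{lemma}\label{le:matrix}
We have \(C_t\preccurlyeq I\) for \(t\ge0\), and
\(\sum_{t=0}^\infty e^{\xi t/2}B_t\preccurlyeq(2/a)I\).
\end{lemma}

\begin{proof}
Since \(\xi I\preccurlyeq aH\) and \(1-\xi/2\le e^{-\xi/2}\), \eqref{eq:moments}
gives \(E(P_0^2)\preccurlyeq e^{-\xi/2}I-(a/2)H\). As \(P_{-t-1}\) is independent
of \(M_t\),
\[
C_{t+1}=E\bigl(M_tE(P_0^2)M_t^T\bigr)\preccurlyeq e^{-\xi/2}C_t-\frac a2B_t .
\]
Thus \(C_t\preccurlyeq C_0=I\), and
\(\frac a2e^{\xi(t+1)/2}B_t\preccurlyeq e^{\xi t/2}C_t-e^{\xi(t+1)/2}C_{t+1}\).
Summing over \(t\) completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{le:coupling}}
Let \(u_j:=M_jv_{-j-1}\) for \(j\ge0\). Unrolling \eqref{eq:affine} from time
\(0\) back to time \(-t\) gives
\begin{equation}\label{eq:unroll}
\theta_{-t:0}=\theta^*+\sum_{j=0}^{t-1}u_j+M_t(\theta_0-\theta^*).
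\end{equation}
The vector \(v_{-j-1}\) is centered and independent of
\((M_j,u_0,\dots,u_{j-1})\). Hence the \(u_j\)'s are centered and orthogonal in
\(L^2\) and, by \eqref{eq:moments} and Lemma~\ref{le:matrix},
\[
\sum_{j=0}^\infty E(\|u_j\|^2)
=\sum_{j=0}^\infty\tr\,E\bigl(M_jE(v_0v_0^T)M_j^T\bigr)
\le\gamma^2\sigma^2\sum_{j=0}^\infty\tr(B_j)\le\frac{2\gamma^2\sigma^2d}{a}.
\]
So the series \(W:=\theta^*+\sum_{j=0}^\infty u_j\) converges in \(L^2\), with
\(E(W)=\theta^*\) and
\begin{equation}\label{eq:W}
E(\|\theta_0-W\|^2)=\|\theta_0-\theta^*\|^2+\sum_{j=0}^\infty E(\|u_j\|^2)\le2ac .
\end{equation}
As \(\theta_t\sim\theta_{-t:0}\) and \(C_t\preccurlyeq I\), it follows from
\eqref{eq:unroll} and \eqref{eq:W} that
\[
E(\|\theta_t-\theta^*\|^2)\le2\sum_{j=0}^{t-1}E(\|u_j\|^2)
+2\|\theta_0-\theta^*\|^2\le4ac .
\]

We now prove \eqref{eq:key}. Let \(W_t\) be built from the samples before time
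\(-t\) exactly as \(W\) is built from those before time \(0\). Then \(W_t\sim W\),
and \(W_t\) is independent of \(M_t\). Factoring \(M_t\) out of the terms
\(u_j\), \(j\ge t\), in the partial sums of \(W\), and taking limits in
probability, shows that almost surely
\[
W=\theta^*+\sum_{j=0}^{t-1}u_j+M_t(W_t-\theta^*).
\]
Subtracting this from \eqref{eq:unroll} gives
\(\theta_{-t:0}-W=M_t(\theta_0-W_t)\). Therefore
\(g_t=E((\theta_0-W)^TB_t(\theta_0-W))\) and, by Lemma~\ref{le:matrix} and
\eqref{eq:W},
\[
\sum_{t=0}^\infty e^{\xi t/2}g_t\le\frac2aE(\|\theta_0-W\|^2)\le4c .
\]

\section{Proof of Lemma~\ref{le:average}}
Let \(n:=k-s(k)\) and \(w_t:=\theta_t-\theta^*\). By \eqref{eq:affine} and
\eqref{eq:moments}, we have \(E(w_t\mid w_j)=(I-\gamma H)^{t-j}w_j\) for
\(t\ge j\). The eigenvalues of \(I-\gamma H=E(P_0)\) lie in \([-1,1]\), because
\(\|E(P_0)u\|^2\le E(\|P_0u\|^2)\le\|u\|^2\) for \(u\in\mathbb R^d\). Hence
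\begin{align*}
n^2E(\|\bar\theta_k-\theta^*\|_H^2)
&\le2\sum_{j=s(k)}^{k-1}\sum_{t=j}^{k-1}E(w_j^THw_t)\\
&=\frac2\gamma\sum_{j=s(k)}^{k-1}E\bigl(w_j^T(I-(I-\gamma H)^{k-j})w_j\bigr)\\
&\le\frac4\gamma\sum_{j=s(k)}^{k-1}E(\|w_j\|^2)\le32cn .
\end{align*}
The first line counts the non-negative diagonal terms twice, and the second sums
a geometric series. The last inequality uses Lemma~\ref{le:coupling} and
\(a\le2\gamma\).

\section{Proof of Lemma~\ref{le:Z}}
Let \(n:=k-s(k)\) and \(G_l:=\sum_{t\in J_l}g_t\). Since \(|J_l|\ge n2^l\),
\begin{equation}\label{eq:level}
E(\|f_{k,l}-W\|_H^2)\le\frac{G_l}{|J_l|}\le\frac{G_l}{n2^l}.
\end{equation}
The first relation is an equality for the random start, and holds by convexity
for the average start.

The function \(h(u):=1+\log_2(1+u/k)\) is positive, increasing and concave on
\([0,\infty)\). Thus \(h(ru)\le\max(1,r)h(u)\le e^{r/2}h(u)\) for \(r,u\ge0\).
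Taking \(u=\delta/\xi\) and \(r=\xi t/\delta\) gives
\(h(t)^\delta\le\Lambda^\delta e^{\xi t/2}\). If \(t\in J_l\) then
\(t\ge k(2^l-1)\), that is, \(l+1\le h(t)\). As the blocks are disjoint,
\eqref{eq:key} yields
\begin{equation}\label{eq:sumG}
\sum_{l=0}^\infty(l+1)^\delta G_l
\le\Lambda^\delta\sum_{t=0}^\infty e^{\xi t/2}g_t\le4c\Lambda^\delta .
\end{equation}

We have \(\|f_{k,l+1}-f_{k,l}\|_H^2\le2\|f_{k,l}-W\|_H^2+2\|f_{k,l+1}-W\|_H^2\).
Conditioning on \(N\) and using \eqref{eq:pl}, \eqref{eq:level} and
\eqref{eq:sumG}, we get
\[
E(\|Z_k\|_H^2)=\sum_{l=0}^\infty\frac{E(\|f_{k,l+1}-f_{k,l}\|_H^2)}{p_l}
\le\frac1n\sum_{l=0}^\infty(l+1)^\delta(4G_l+2G_{l+1})
\le\frac{24c\Lambda^\delta}{n}.
\]
As \(H\) is positive-definite, \(Z_k\) is therefore square-integrable, and
\eqref{eq:level} together with \(G_l\le4c\) shows that
\(E(f_{k,l})\to E(W)=\theta^*\) as \(l\to\infty\). Conditioning on \(N\) again,
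\[
E(Z_k)=\sum_{l=0}^\infty E(f_{k,l+1}-f_{k,l})=\theta^*-E(f_{k,0})
=\theta^*-E(\bar\theta_k),
\]
where the last step uses \(\theta_{-t:0}\sim\theta_t\).

\section{Proof of Theorem~\ref{th:main}}
For either choice of levels, \(f_{k,l+1}-f_{k,l}\) uses at most \(k2^{l+2}\)
samples. By \eqref{eq:pl},
\[
T_k\le4k\sum_{l=0}^\infty(l+1)^{-\delta}
\le4k\left(1+\int_1^\infty u^{-\delta}\,du\right)=\frac{4\delta k}{\delta-1}.
\]
Since \(\bar\theta_k\) uses fewer than \(k\) samples and \(Z_k'\) is needed only
when \(Q=1\), we have \(\hat T_k\le k+qT_k\).

Lemma~\ref{le:Z} gives \(E(\hat f_k)=E(\bar\theta_k)+E(Z_k)=\theta^*\). By
independence,
\[
\var_H(\hat f_k)=\var_H(\bar\theta_k)+\var_H(q^{-1}QZ_k')
\le E(\|\bar\theta_k-\theta^*\|_H^2)+q^{-1}E(\|Z_k\|_H^2).
\]
Thus \eqref{eq:new} follows from \eqref{eq:risk} and Lemmas~\ref{le:average}
and~\ref{le:Z}.

It remains to compare constants. If \(s(k)\le\lceil k/2\rceil\) then
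\(k-s(k)\ge k/3\). As \(\Lambda\ge1\ge q\), the right-hand side of \eqref{eq:new}
is then at most \(84c\Lambda^\delta/(qk)\). Let
\(\phi:=(4\delta+8)/(\alpha\xi)\). Since \(\xi\le1\) and \(k\ge2\), we have
\(\phi\ge24\) and \(\phi\ge(2+\delta)/\xi\ge2^\Lambda\). Hence \(4\ln\phi\ge12\)
and \(4\ln\phi\ge8\Lambda/3\), so that
\((4\ln\phi)^{\delta+1}\ge32\Lambda^\delta\). The right-hand side of
\eqref{eq:old} is therefore at least \(96c\Lambda^\delta/(qk)\), which proves
\eqref{eq:old}.

\end{document}
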